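# ON THE DISTANCE FROM A WARM START TO A WELL-CENTERED POINT

Claude

*Autonomous unpublished manuscript*

**Abstract** If the right-hand side of a linear program changes by $\delta$, its optimal set moves by at most $H^2\delta$, where $H$ is a normalized Hoffman constant. An interior method also needs a point that is well centered. We start on the old barrier trajectory, with barrier parameter at most $\delta$. We ask how far the primal point must move to reach the neighborhood $s_iy_i\ge\gamma s^Ty/m$ of the new trajectory, with no increase of the duality gap. For problems with at most $n$ variables, $n\ge3$, we study the least exponent $\nu$ such that this distance is always at most $CH^\nu\delta$, with $C$ depending only on the dimensions and on $\gamma$. For every integer $N\ge1$ we prove that

$$\nu=\min\{n,N+2\}\qquad\text{if}\qquad \cos^2\frac{\pi}{2N}<\gamma<\cos^2\frac{\pi}{2N+2}.$$

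The lower bound uses repeated constraints and applies to every way of computing the new point. It also gives problems of polynomial size with $H\le6$ on which a narrow neighborhood is exponentially far away.

**keywords:** linear programming, interior method, warm start, Hoffman constant, wide neighborhood.

## 1. Introduction

We consider the linear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad d^Tx\qquad\text{subject to}\quad Ax\ge b, \tag{1}$$

with $m$ constraints. We are given a point $\tilde x$ on the barrier trajectory of the same problem with right-hand side $\tilde b$. Its barrier parameter is $\tilde\mu$, its multiplier vector is $\tilde y$, and we write $\delta=\|b-\tilde b\|_\infty$. Forsgren [5, Section 4] analyzes the primal-dual Newton step from such a point as $\tilde\mu\to0$. If the cost vector and the barrier parameter are unchanged, the primal step is

$$\Delta x=(A^T\tilde Y^2A)^{-1}A^T\tilde Y^2(b-\tilde b),\qquad \tilde Y=\operatorname{diag}(\tilde y). \tag{2}$$

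By a theorem of Dikin [3], its norm is at most $\chi\delta$, where $\chi$ depends only on $A$. See also Stewart [14] and Todd [15], and Holder, Sturm and Zhang [9] for uniform bounds on the derivatives of the central optimal solution.

The sensitivity of the linear program itself is governed by Hoffman constants [8]; see, e.g., Camacho et al. [1]. The Hoffman constant of a matrix is at most $\chi$, and $\chi$ may be arbitrarily larger; see Zhang [19] and Peña, Vera and Zuluaga [11, 12]. We therefore ask whether some other warm start can attain a bound in terms of the Hoffman constant $H$.

The answer depends on how well centered the new point has to be. Suppose that $\tilde\mu\le\delta$, that the duality gap may not increase, and that $n$ is large. In the wide neighborhood with parameter $\gamma$, the worst-case distance is of order $H^3\delta$ for $0<\gamma<1/2$ and of order $H^4\delta$ for $1/2<\gamma<3/4$, up to factors depending on the dimensions and on $\gamma$. The exponent increases by one at each of the values

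$$\gamma_N=\cos^2\frac{\pi}{2N},$$

until it reaches $n$, which is the exponent of the step (2). The precise statement is Theorem 9.

Yildirim and Wright [18] and Gondzio and Grothey [6] give conditions under which a perturbation can be absorbed within a neighborhood of the trajectory. We place no upper limit on the perturbation. We know of no earlier result that relates the width of the neighborhood to a power of the Hoffman constant.

## 2. Background

Throughout, $\|\cdot\|$ is the infinity norm, $e$ is a vector of ones, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. We write $Y=\operatorname{diag}(y)$ and $S=\operatorname{diag}(s)$. The rows of $A$ are $a_1^T,\dots,a_m^T$. We put $a_0=-d$ and let $\bar A$ have rows $a_0^T,\dots,a_m^T$. The following assumptions are always in force:

- $A$ has full column rank, and $A^Ty=d$ has a solution $y>0$.
- Both $Ax>b$ and $Ax>\tilde b$ have solutions.
- $\|a_i\|_1\le1$ for $i=0,\dots,m$.

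The first two ensure that both trajectories exist. The third fixes the scale.

### 2.1 The trajectory and its neighborhoods

The given point satisfies

$$\tilde s=A\tilde x-\tilde b>0,\qquad A^T\tilde y=d,\qquad \tilde Y\tilde Se=\tilde\mu e.$$

For $0<\gamma<1$, we call a pair $(x,y)$ *$\gamma$-centered* for (1) if

$$s=Ax-b>0,\quad y>0,\quad A^Ty=d,\quad s_iy_i\ge\gamma\,\frac{s^Ty}{m},\quad i=1,\dots,m.$$

These pairs form the usual wide neighborhood; see, e.g., Wright [17, Chapter 5]. The quantity we study is

$$D_\gamma=\inf\{\|x-\tilde x\|:(x,y)\text{ is $\gamma$-centered for (1) and } s^Ty\le m\tilde\mu\}.$$

It is nondecreasing in $\gamma$.

If $A^Ty=d$, and $s,s'$ are the slacks of $x,x'$ for a common right-hand side, then

$$y^Ts'=y^Ts+d^T(x'-x). \tag{3}$$

In particular, every $z\in\mathbb R^n$ satisfies

$$\sum_{i=1}^m\frac{a_i^Tz-\tilde b_i}{\tilde s_i}=m+\frac{d^T(z-\tilde x)}{\tilde\mu}. \tag{4}$$

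### 2.2 The Hoffman constant

Let $H$ be the least number with the following property. Whenever the system $\bar Az\ge c$ is solvable, and $x\in\mathbb R^n$, there is a solution $z$ with

$$\|z-x\|\le H\max_i\,(c_i-a_i^Tx)_+. \tag{5}$$

Hoffman [8] proved that $H$ is finite. Our normalization gives $H\ge1$. The same constant is valid for any subset of the rows, since the other entries of $c$ can be made very negative. One application of (5) shows that the optimal values for $b$ and $\tilde b$ differ by at most $H\delta$. A second shows that the optimal sets are within Hausdorff distance $H^2\delta$.

We will use $H$ to truncate both primal and dual vectors. The argument for the second part of the next lemma is close to the characterization of $H$ in [12].

**LEMMA 1**

*(i) For $u\in\mathbb R^n$ and $\tau\ge0$, there is a vector $u'$ with $\|u'\|\le H\tau$ and $a_i^Tu'\ge\min\{a_i^Tu,\tau\}$ for $i=0,\dots,m$.*

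*(ii) Let $\bar y\ge0$, $\bar A^T\bar y=0$ and $\theta>0$. There is a vector $h$ such that $0\le h\le\bar y$, $\bar A^Th=0$, $h_i=\bar y_i$ whenever $\bar y_i\le\theta$, and $\|h\|_1\le4mH\theta$.*

**Proof** The system in (i) is solved by $u$ and is violated by at most $\tau$ at the origin. Hence (5) applies.

For (ii), let $h$ minimize $\|h\|_1$ among the vectors with the first three properties. These form a compact set containing $\bar y$. Put $J=\{i:\bar y_i>\theta,\ h_i>0\}$. By minimality, no nonzero $g\ge0$ supported on $J$ satisfies $\bar A^Tg=0$. By Gordan's theorem, the system $a_i^Tu\ge1$, $i\in J$, is solvable, and (5) gives a solution with $\|u\|\le H$. Since $h_i\le\theta$ for $i\notin J$,

$$\sum_{i\in J}h_i\le\sum_{i\in J}h_ia_i^Tu=-\sum_{i\notin J}h_ia_i^Tu\le(m+1)H\theta.$$

Thus $\|h\|_1\le(m+1)(H+1)\theta\le4mH\theta$. ■

## 3. Upper bounds on the distance

### 3.1 The distance to a wide neighborhood

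In this subsection we assume that $0<\tilde\mu\le\delta$ and $0<\gamma<\gamma_K$, where $K\ge2$ is an integer. Define

$$\eta=\frac{\gamma_K-\gamma}{3},\qquad Q=\frac{4mH}{\eta},\qquad \sigma_k=2HQ^k\delta,\qquad \rho=HQ^K\delta,$$

and

$$P=\{x:Ax>b,\ d^Tx\le d^T\tilde x+\sigma_0\}.$$

The set $P$ is nonempty. Indeed, (1) has a feasible point within $H\delta$ of $\tilde x$, and strictly feasible points lie arbitrarily close to that point.

For each test point $x'\in P$, we will construct a point $x$ near $\tilde x$ with $\gamma\sum_is_i'/s_i<m$. This is a relaxed form of Kelly's proportional fairness inequality [10]. A minimax argument then gives one $x$ for all test points, and duality gives the multipliers. We begin with two bounds on the test point.

**LEMMA 2** *Let $x'\in P$, $s'=Ax'-b$ and $u=x'-\tilde x$. Then $-\sigma_0\le a_0^Tu\le m\sigma_0$, and $s_i'\le m\tilde s_i+\sigma_1$ for $i=1,\dots,m$.*

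**Proof** The lower bound on $a_0^Tu$ is part of the definition of $P$. By (5), some $z$ with $Az\ge\tilde b$ lies within $H\delta$ of $x'$. By (4), $d^T(\tilde x-z)\le m\tilde\mu$. Hence $a_0^Tu\le m\tilde\mu+H\delta\le m\sigma_0$.

Next, $x'$ violates the solvable system $Az\ge\tilde b$, $d^Tz\le d^T\tilde x$ by at most $\sigma_0$. Let $z$ be a solution within $H\sigma_0$ of $x'$. Then (4) gives $a_i^Tz-\tilde b_i\le m\tilde s_i$, so that

$$s_i'\le m\tilde s_i+H\sigma_0+\delta\le m\tilde s_i+\sigma_1.\qquad ■$$

We group the constraints by the size of their old slacks, in the spirit of the layers of Vavasis and Ye [16]:

$$B_1=\{i:\tilde s_i\le\sigma_1\},\qquad B_j=\{i:\sigma_{j-1}<\tilde s_i\le\sigma_j\}\quad(2\le j\le K),\qquad B_{K+1}=\{i:\tilde s_i>\sigma_K\}.$$

For each $k\le K$, truncation gives a point that is as good as $x'$ on the layers below $B_k$, and nearly as good as $\tilde x$ on those above. Averaging over $k$ spreads the loss, as in the shifting technique of Hochbaum and Maass [7]. The trigonometric weights resemble those used in IMS localization; see Simon [13].

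**LEMMA 3** *For every $x'\in P$ there is an $x\in P$ such that $\|x-\tilde x\|\le\rho$, $d^Tx\le d^Tx'$ and*

$$\gamma\sum_{i=1}^m\frac{s_i'}{s_i}<m,$$

*where $s=Ax-b$ and $s'=Ax'-b$.*

**Proof** Put $u=x'-\tilde x$ and $r_i=s_i'/\tilde s_i>0$.

*Primal truncation.* For $k=1,\dots,K$, let $u^k$ be given by Lemma 1(i) with $\tau_k=3m\sigma_{k-1}$. Put $x^k=\tilde x+u^k$ and $s^k=Ax^k-b$. Then

$$\|u^k\|\le H\tau_K=6mH^2Q^{K-1}\delta\le\rho.$$

Lemma 2 gives $a_0^Tu\le\tau_k$, so $d^Tx^k\le d^Tx'$. For $i\ge1$ we have

$$s_i^k\ge\min\{s_i',\ \tilde s_i-\delta+\tau_k\}\ge\min\{s_i',\tilde s_i\}>0. \tag{6}$$

In particular, $x^k\in P$.

Let $i\in B_j$. If $j<k$, then $k\ge2$, and Lemma 2 gives $s_i'\le(m+1)\sigma_{k-1}\le\tau_k-\delta$. If $j>k$, then

$$s_i^k\ge\tilde s_i-\delta-H\tau_k\ge\tilde s_i-4mH\sigma_{k-1}=\tilde s_i-\eta\sigma_k.$$

Together with (6), these estimates give

$$\frac{s_i^k}{\tilde s_i}\ge\begin{cases}r_i,&j<k,\\ \min\{r_i,1\},&j=k,\\ 1-\eta,&j>k.\end{cases} \tag{7}$$

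*Dual truncation.* Fix $k$, and apply Lemma 1(ii) to $\bar y=(1,\tilde y)$ with $\theta=\tilde\mu/\sigma_k$. The resulting vector $h$ has $\|h\|_1\le\eta\tilde\mu/\sigma_{k-1}$, and $h_i=\tilde y_i$ on every $B_j$ with $j>k$. Since $a_i^Tu\ge s_i'-\tilde s_i-\delta$, we obtain for $i\in B_j$ that

$$h_ia_i^Tu\ge\begin{cases}-h_i(\sigma_{k-1}+\delta),&j<k,\\ -\tilde\mu(1-r_i)_+-h_i\delta,&j=k,\\ \tilde\mu(r_i-1)-h_i\delta,&j>k.\end{cases}$$

Also, $h_0a_0^Tu\ge-h_0\sigma_0$. We add these inequalities and use $h^T\bar Au=0$ and $\delta\le\sigma_0\le\sigma_{k-1}$. This yields

$$\sum_{j>k}\sum_{i\in B_j}(r_i-1)-\sum_{i\in B_k}(1-r_i)_+\le\frac{2\sigma_{k-1}\|h\|_1}{\tilde\mu}\le2\eta. \tag{8}$$

*Averaging.* Put $\alpha_k=\sin^2(k\pi/(2K))$ for $0\le k\le K$, and $\alpha_{K+1}=1$. Let $\lambda_k=\alpha_k-\alpha_{k-1}$ and $x=\sum_{k=1}^K\lambda_kx^k$. This is a convex combination, so $x\in P$, $\|x-\tilde x\|\le\rho$ and $d^Tx\le d^Tx'$. For $i\in B_j$ define

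$$t_i=\alpha_{j-1}+\lambda_j\min\{r_i,1\}+(1-\alpha_j)r_i,\qquad f_i=1+\alpha_{j-1}(r_i-1)-\lambda_j(1-r_i)_+.$$

Averaging (7) and (8) with the weights $\lambda_k$ gives

$$s_i\ge(1-\eta)\tilde s_it_i\qquad\text{and}\qquad\sum_{i=1}^mf_i\le m+2\eta. \tag{9}$$

We claim that $t_if_i\ge\gamma_Kr_i$. If $j=K+1$, this holds because $t_i=1$ and $f_i=r_i$. Otherwise, let $(\psi,\psi')=(j\pi/(2K),\,(j-1)\pi/(2K))$ if $r_i\ge1$, and interchange the two angles if $r_i<1$. In both cases,

$$t_i=\sin^2\psi+r_i\cos^2\psi,\qquad f_i=r_i\sin^2\psi'+\cos^2\psi'.$$

The Cauchy–Schwarz inequality gives

$$t_if_i\ge r_i(\sin\psi\sin\psi'+\cos\psi\cos\psi')^2=\gamma_Kr_i,$$

which proves the claim. By (9),

$$\sum_{i=1}^m\frac{s_i'}{s_i}\le\frac1{1-\eta}\sum_{i=1}^m\frac{r_i}{t_i}\le\frac{m(1+2\eta)}{\gamma_K(1-\eta)}<\frac m\gamma.$$

The last inequality holds because $\gamma+2\gamma\eta+\gamma_K\eta<\gamma+3\eta=\gamma_K$. ■

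To remove the dependence on $x'$, we use a theorem of Fan, Glicksberg and Hoffman [4]. Given finitely many real-valued convex functions on a nonempty convex set, either they are all negative at some point, or some convex combination of them is nonnegative on the whole set.

**THEOREM 4** *Let $K\ge2$ be an integer, $0<\gamma<\gamma_K$ and $0<\tilde\mu\le\delta$. Then*

$$D_\gamma\le\left(\frac{12m}{\gamma_K-\gamma}\right)^{K}H^{K+1}\delta.$$

**Proof** The right-hand side equals $\rho$. Let $X=\{x\in P:\|x-\tilde x\|\le\rho\}$, and for $x\in X$ define

$$G(x,x')=\gamma\sum_{i=1}^m\frac{a_i^Tx'-b_i}{a_i^Tx-b_i}+\frac{d^T(x-x')}{\tilde\mu}-m.$$

This function is affine in $x'$, and it is convex in $x$ when $x'\in P$. A convex combination of functions $G(\cdot,x')$ with $x'\in P$ is again such a function, so by Lemma 3 it is negative somewhere on $X$. By the theorem just quoted, any finite collection of the sets

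$$\{x\in X:G(x,x')\le0\},\qquad x'\in P,$$

has a common point. Each of these sets is compact, since $G(x,x')\to\infty$ when a slack of $x\in X$ tends to zero. Hence some $x$ belongs to all of them.

By continuity, $G(x,x')\le0$ for all $x'$ in the polyhedron $\{x':Ax'\ge b,\ d^Tx'\le d^T\tilde x+\sigma_0\}$, which is the closure of $P$. The affine form of Farkas' lemma gives $z\ge0$, $z_0\ge0$ and $c\ge0$ such that, identically in $x'$,

$$-\tilde\mu G(x,x')=z^T(Ax'-b)+z_0(d^T\tilde x+\sigma_0-d^Tx')+c.$$

Let $s=Ax-b$. Comparing the linear terms, and then setting $x'=x$, we obtain

$$A^T(\gamma\tilde\mu S^{-1}e+z)=(1+z_0)d,\qquad z^Ts\le(1-\gamma)m\tilde\mu.$$

Put $y=(\gamma\tilde\mu S^{-1}e+z)/(1+z_0)$ and $\mu=\tilde\mu/(1+z_0)$. Then $A^Ty=d$, $s_iy_i\ge\gamma\mu$ for all $i$, and $s^Ty\le m\mu\le m\tilde\mu$. Thus $(x,y)$ is $\gamma$-centered, and $D_\gamma\le\rho$. ■

### 3.2 The distance to the trajectory

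When $\gamma$ is close to one, it is better to move all the way to the new trajectory. This caps the exponent at $n$.

**THEOREM 5** *If $y>0$ and $A^Ty=d$, then $\|(A^TY^2A)^{-1}A^TY^2\|\le(3m^{3/2}H)^n$. Consequently, $D_\gamma\le(3m^{3/2}H)^n\delta$ for all $\gamma\in(0,1)$ and all $\tilde\mu>0$.*

**Proof** Let $\|\Delta b\|\le1$, $u=(A^TY^2A)^{-1}A^TY^2\Delta b$ and $\bar y=(1,y)$. Call a linear subspace *admissible* if it equals $\{w:a_i^Tw\ge0,\ i\in J\}$ for some $J\subseteq\{0,\dots,m\}$. The space $\mathbb R^n$ is admissible. We show that every admissible $U\ne\{0\}$ has a proper admissible subspace $U'$ with

$$1+\operatorname{dist}(u,U')\le(1+2m^{3/2}H)(1+\operatorname{dist}(u,U)). \tag{10}$$

At most $n$ applications of (10) then prove the first assertion.

Let $J$ define $U$. Put $O=\{i:a_i\notin U^\perp\}$, which is nonempty, and $\beta=\sum_{i\in O}\bar y_i$. The cone

$$\Big\{g\in\mathbb R^O_+:\sum_{i\in O}g_ia_i\in U^\perp\Big\}$$

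contains $\bar y_O$ and has dimension at most $m$. By Carathéodory's theorem, it has an extreme vector $g\le\bar y_O$ with $\|g\|_1\ge\beta/m$. Let $C$ be the support of $g$. Up to scaling, $g$ is the only linear dependence among the restrictions of the $a_i$, $i\in C$, to $U$. Hence the map $w\mapsto(a_i^Tw)_{i\in C}$ takes $U$ onto the hyperplane $g^\perp\subset\mathbb R^C$. Its kernel $U'$ is a proper subspace of $U$, and it is admissible with index set $J\cup C$.

Given $w\in U$, put $c=\sum_ig_i|a_i^Tw|/(2\|g\|_1)$. For each choice of sign, consider the system

$$a_i^Tv\ge0,\quad i\in J,\qquad a_i^Tv\ge c-(a_i^Tw)_\pm,\quad i\in C.$$

Its right-hand side on $C$ lies in $g^\perp$. The system is therefore solvable, and every solution lies in $U$ and satisfies the rows in $C$ with equality. By (5), there are solutions $v_\pm$ of norm at most $Hc$. Then $w-(v_--v_+)\in U'$. Since $|a_0^Tw|\le\|YAw\|_1$, we get

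$$\operatorname{dist}(w,U')\le2Hc\le\frac{2mH}{\beta}\|YAw\|_1\le\frac{2m^{3/2}H}{\beta}\|YAw\|_2. \tag{11}$$

Now write $u=v+w$ with $w\in U$ and $\|v\|=\operatorname{dist}(u,U)$. The normal equations for $u$ give

$$\|YAw\|_2^2=(YAw)^TY(\Delta b-Av).$$

Only indices in $O$ contribute to the right-hand side, so $\|YAw\|_2\le\beta(1+\|v\|)$. With (11), this proves (10).

For fixed $\tilde\mu$, differentiation of $d=\tilde\mu A^TS^{-1}e$ shows that the trajectory point has Jacobian $(A^TY^2A)^{-1}A^TY^2$ with respect to the right-hand side. All right-hand sides on the segment from $\tilde b$ to $b$ are strictly feasible. Integration along this segment gives the second assertion. ■

## 4. Lower bounds on the distance

### 4.1 A family of example problems

The example is a chain of packing constraints. Its data are chosen to give equality in the Cauchy–Schwarz step of Lemma 3. Barrier terms are weighted by repeating constraints, a device used by Deza et al. [2].

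Fix an integer $N\ge1$, a number $\kappa\ge1$, and an angle $\phi$ with $0<\phi<\pi/(2N)$. Put $n=N+2$ and

$$\psi_k=\frac12\Big(\frac\pi2-N\phi\Big)+k\phi,\qquad \omega=\min\{\sin\psi_0,\sin\phi\},\qquad \varepsilon=\frac{\omega^3}4,\qquad R=\frac{4n}{\varepsilon^3}.$$

Then $\sin\psi_k\ge\omega$ and $\cos\psi_k\ge\omega$ for $0\le k\le N$.

Call $k\in\{0,\dots,N+1\}$ *rising* if $N-k$ is even, and *falling* otherwise. For $1\le k\le N$, define old values $p_k$, new values $q_k$ and weights $w_k$ as follows.

| | $p_k$ | $q_k$ | $w_k$ |
|---|---|---|---|
| $k$ rising | $\cos\psi_k\sin\psi_{k-1}$ | $\sin\psi_k\cos\psi_{k-1}$ | $\cos\psi_k/\cos\psi_{k-1}$ |
| $k$ falling | $\sin\psi_k\cos\psi_{k-1}$ | $\cos\psi_k\sin\psi_{k-1}$ | $\cos\psi_{k-1}/\cos\psi_k$ |

For $k=0$ and $k=N+1$, let $(p_k,q_k)$ be $(1-\sin\phi,\,1)$ if $k$ is rising, and $(1,\,1-\sin\phi)$ if $k$ is falling. Put $w_{N+1}=\varepsilon$. Then $q_k-p_k$ equals $\sin\phi$ for rising $k$ and $-\sin\phi$ for falling $k$. In particular, $p_k+p_{k+1}=q_k+q_{k+1}$.

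For $1\le k\le N-1$, the addition formulas give

$$\frac{w_k}{p_k}=\frac{w_{k+1}}{p_{k+1}},\qquad w_k+w_{k+1}=2\cos\phi\qquad(k\text{ falling}), \tag{12}$$

$$w_kq_k=w_{k+1}q_{k+1}=\sin\psi_k\cos\psi_k=\frac{p_k+p_{k+1}}{2\cos\phi}\qquad(k\text{ rising}). \tag{13}$$

Moreover, $\cos\psi_1\le\cos\psi_0\cos\phi$. Hence $w_1\le\cos\phi$ if $N$ is odd, and $w_1\ge1/\cos\phi$ if $N$ is even. In both cases (12) gives

$$W:=\sum_{k=1}^{N+1}w_k\le N\cos\phi+\varepsilon. \tag{14}$$

The linear program has variables $x_0,\dots,x_{N+1}$ and a parameter $t$:

$$\begin{aligned}\text{minimize}\quad&-x_0\\ \text{subject to}\quad&-x_0/\kappa\ge-t,\\ &-\tfrac12(x_k+x_{k+1}/\kappa)\ge-\tfrac12\kappa^{k+1}(p_k+p_{k+1}),&&k=0,\dots,N,\\ &-x_{N+1}\ge-\kappa^{N+2},\\ &x_k\ge0\quad\text{repeated }\lceil Rw_k\rceil\text{ times},&&k=1,\dots,N+1.\end{aligned} \tag{15}$$

The old problem has $t=p_0$ and the new problem has $t=q_0$. Thus a single entry of the right-hand side changes, and $\delta=\sin\phi$. The number of constraints does not depend on $\kappa$, and

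$$m\le RW+2n=R\,(W+\varepsilon^3/2). \tag{16}$$

In the variables $\xi_k=x_k/\kappa^{k+1}$, the problem is to maximize $\xi_0$ subject to

$$\xi_0\le t,\qquad \xi_k+\xi_{k+1}\le p_k+p_{k+1},\qquad \xi_{N+1}\le1,\qquad \xi_1,\dots,\xi_{N+1}\ge0.$$

So $\xi=p$ is optimal for the old problem, and $\xi=q$ is optimal for the new one.

**LEMMA 6** *The two problems (15) satisfy the assumptions of Section 2, and $H\le3\kappa$.*

**Proof** The rank condition and the normalization are immediate. A strictly feasible point is obtained by taking $\xi_0=0$ and the other variables small and positive. For a positive dual solution, give the first row the multiplier $\kappa/2$ and the next $N+2$ rows the multiplier one. The rows $x_k\ge0$ then balance the remaining columns.

Consider a solvable system $\bar Az\ge c$, and a point $x$ that violates it by at most $v$. Each variable has a lower bound in this system, the one for $x_0$ coming from $a_0=-d$. Let $l_k$ be the largest lower bound on $x_k$. All other rows have nonpositive coefficients, so $l$ solves the system.

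Put $z_k=\max\{l_k,\,x_k-3\kappa v\}$. Then $z\ge l$ and $x_k-3\kappa v\le z_k\le x_k+v$. Take a row that is not a lower bound. If $z$ and $l$ agree on its support, then $z$ satisfies it. Otherwise, one of its variables has decreased by $3\kappa v$, and the other, if there is one, has increased by at most $v$. The left-hand side has then increased by at least $v$. Hence $z$ solves the system, and $\|z-x\|\le3\kappa v$. ■

The next lemma locates the last coordinate of the old trajectory point.

**LEMMA 7** *If $m\tilde\mu\le\varepsilon^4$, then $\tilde\xi_{N+1}\ge1-\varepsilon$.*

**Proof** Apply (4) at the optimal point $\xi=p$, and keep only the repeated rows. By (16),

$$\sum_{k=1}^{N+1}w_k\frac{p_k}{\tilde\xi_k}\le\frac mR\le W+\frac{\varepsilon^3}2. \tag{17}$$

We next bound $\sum_kw_k\tilde\xi_k/p_k$. For falling $k$ with $1\le k\le N-1$, the terms $k$ and $k+1$ sum to at most $w_k+w_{k+1}$, by (12) and the packing constraint. The term $N+1$ is at most $w_{N+1}$, since $p_{N+1}=1$.

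If $N$ is odd, the term $k=1$ remains. By (3), $p_0-\tilde\xi_0\le m\tilde\mu/\kappa\le\varepsilon^4$, and so $\tilde\xi_1\le p_1+\varepsilon^4$. Since $w_1/p_1\le\omega^{-2}$, this term is at most $w_1+\varepsilon^3/2$.

In both cases the sum is at most $W+\varepsilon^3/2$. Adding (17), we obtain

$$\sum_{k=1}^{N+1}w_k\frac{(p_k-\tilde\xi_k)^2}{p_k\tilde\xi_k}\le\varepsilon^3.$$

The last term is at least $\varepsilon(1-\tilde\xi_{N+1})^2$, and the result follows. ■

We now show that every well-centered point of the new problem must move this coordinate.

**THEOREM 8** *Consider the two problems (15), and let $\gamma=\cos^2\phi$ and $0<\tilde\mu\le\varepsilon^4/m$. Then $\tilde\mu\le\delta$ and*

$$D_\gamma\ge\varepsilon\kappa^n\ge\varepsilon(H/3)^n\delta.$$

**Proof** We have $\tilde\mu\le\omega\le\delta\le1$. In view of Lemma 6, it remains to show that $D_\gamma\ge\varepsilon\kappa^n$.

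Let $(x,y)$ be $\gamma$-centered with $\mu:=s^Ty/m\le\tilde\mu$. For $1\le k\le N$, let $\pi_k$ be the sum of the multipliers of the rows $x_k\ge0$. Then

$$\pi_kx_k\ge\gamma Rw_k\mu. \tag{18}$$

If $s'$ is the slack of the optimal point $\xi=q$, then (3) gives $y^Ts'\le m\mu$. Hence (14), (16) and (18) give

$$\sum_{k=1}^NT_k\le\frac mR\le N\cos\phi+2\varepsilon,\qquad\text{where }T_k=\gamma w_k\frac{q_k}{\xi_k}. \tag{19}$$

For rising $k$ with $1\le k\le N-1$, we combine (13), the packing constraint and the inequality $1/\xi_k+1/\xi_{k+1}\ge4/(\xi_k+\xi_{k+1})$. This gives

$$T_k+T_{k+1}\ge2\cos\phi.$$

If $N$ is odd, these pairs cover $1,\dots,N-1$. If $N$ is even, the index $1$ remains. In that case (3) gives $q_0-\xi_0\le\varepsilon^4$, so that $\xi_1\le q_1+\varepsilon^4\le(1+\varepsilon)q_1$. Since $w_1\ge1/\cos\phi$, we get $T_1\ge\cos\phi-\varepsilon$. In both cases, (19) implies

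$$T_N\le\cos\phi+3\varepsilon. \tag{20}$$

Suppose that $|\xi_{N+1}-\tilde\xi_{N+1}|\le\varepsilon$. By Lemma 7, $\xi_{N+1}\ge1-2\varepsilon$, and hence $\xi_N\le p_N+2\varepsilon$. Put $c=w_Nq_N=\sin\psi_N\cos\psi_N\le1/2$. Then

$$p_N=c\cos\phi-\cos^2\psi_N\sin\phi\le c\cos\phi-4\varepsilon.$$

Therefore $0<\xi_N\le c\cos\phi-2\varepsilon$, and

$$T_N\ge\frac{c\cos^2\phi}{c\cos\phi-2\varepsilon}\ge\cos\phi+\frac{2\varepsilon}c\ge\cos\phi+4\varepsilon.$$

This contradicts (20). Thus $|x_{N+1}-\tilde x_{N+1}|>\varepsilon\kappa^{N+2}=\varepsilon\kappa^n$. ■

For odd $N$, the proof does not use the bound on $s^Ty$. In that case, accepting a larger duality gap does not avoid the lower bound.

### 4.2 The exponent of the Hoffman constant

Let $\nu(n,\gamma)$ be the infimum of the numbers $\nu\ge0$ with the following property. For each $m$ there is a constant $C$ such that $D_\gamma\le CH^\nu\delta$ for all instances that satisfy the assumptions of Section 2 and have at most $n$ variables, $m$ constraints and $0<\tilde\mu\le\delta$. Our upper and lower bounds combine as follows.

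**THEOREM 9** *Let $n\ge3$ and $N\ge1$. If $\gamma_N<\gamma<\gamma_{N+1}$, then*

$$\nu(n,\gamma)=\min\{n,N+2\},$$

*and the infimum is attained. If $\gamma=\gamma_N$ with $N\ge2$, then $\min\{n,N+1\}\le\nu(n,\gamma)\le\min\{n,N+2\}$.*

**Proof** In both cases, the upper bound follows from Theorem 4 with $K=N+1$ and from Theorem 5.

Write $\gamma=\cos^2\phi$ with $0<\phi<\pi/2$. Let $N'=\min\{n-2,N\}$ in the first case and $N'=\min\{n-2,N-1\}$ in the second. Then $N'\ge1$ and $\phi<\pi/(2N')$. Lemma 6 and Theorem 8, with $N'$ in place of $N$, give instances with $H\le3\kappa$ and $D_\gamma\ge\varepsilon\kappa^{N'+2}\delta$. Neither $m$ nor $\varepsilon$ depends on $\kappa$. Letting $\kappa\to\infty$ shows that $\nu(n,\gamma)\ge N'+2$. ■

The same example covers the Newton step and the neighborhood used by short-step methods. It also shows that the effect occurs with bounded $H$ and polynomially many constraints.

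**COROLLARY 10** *For every $n\ge3$ and $\kappa\ge1$ there is an instance with $n$ variables, $m\le256n^{11}$ constraints and $H\le3\kappa$ such that the following hold for all sufficiently small $\tilde\mu$.*

*(i) Let $(x,y)$ be strictly primal-dual feasible for the new problem, with $\mu=s^Ty/m\le\tilde\mu$. If $(x,y)$ is $\gamma_n$-centered, or if $\|YSe-\mu e\|_2\le\mu$, then $\|x-\tilde x\|\ge\kappa^n\delta/(4n^3)$.*

*(ii) For some right-hand side on the segment from $\tilde b$ to $b$, the matrix in (2), evaluated at the trajectory point with parameter $\tilde\mu$, has norm at least $\kappa^n/(4n^3)$.*

**Proof** Take (15) with $N=n-2$ and $\phi=\pi/(2n)$. Then $\psi_0=\phi$ and $\omega=\sin\phi\ge1/n$. Hence $\varepsilon\ge1/(4n^3)$ and $m\le Rn\le256n^{11}$. The first case of (i) is Theorem 8.

In the proof of that theorem, centrality was used only to obtain (18). For $1\le k\le N$, put $R_k=\lceil Rw_k\rceil$. Since $w_k\ge\omega$, we have $R_k^{-1/2}\le\omega^2\le\sin^2\phi$. If $\|YSe-\mu e\|_2\le\mu$, the Cauchy–Schwarz inequality gives

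$$\pi_kx_k\ge(R_k-\sqrt{R_k})\mu\ge R_k\mu\cos^2\phi.$$

So (18) holds in the second case too.

For (ii), apply (i) to the new trajectory point with parameter $\tilde\mu$. Its displacement from $\tilde x$ is the integral of the Jacobian along the segment, as in the proof of Theorem 5. ■

For $\kappa=2$, these instances have $H\le6$. Their optimal sets are within $36\delta$ of each other, and Theorem 4 with $K=2$ gives a $\tfrac14$-centered pair whose primal part is within $O(m^2\delta)$ of $\tilde x$. Reaching the two-norm neighborhood without increasing the duality gap nevertheless requires a move of at least $2^n\delta/(4n^3)$.

## 5. Summary

We have studied how far Dikin's bound on the warm-start step can be improved in terms of the Hoffman constant, for changes of the right-hand side and $\tilde\mu\le\delta$. For the Newton step the sharp exponent is $n$. No procedure does better if it must return a point in the two-norm neighborhood without increasing the duality gap. In the wide neighborhood the exponent drops to $\min\{n,N+2\}$ for $\gamma_N<\gamma<\gamma_{N+1}$. Until it reaches $n$, it therefore grows like $\pi/(2\sqrt{1-\gamma})$ as $\gamma$ tends to one. At the threshold values $\gamma_N$ themselves, we have determined it only to within one.

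These results concern distances in the primal space and give no bounds on iteration counts. Theorem 4 is an existence result. It remains open whether a point with that guarantee can be computed more cheaply than by solving the new problem.

## References

[1] J. Camacho, M. J. Cánovas, H. Gfrerer, and J. Parra. Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034, 2023.

[2] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.*, 21:851–865, 2006.

[3] I. I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy*, 12:54–60, 1974.

[4] K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.*, 8:617–622, 1957.

[5] A. Forsgren. On warm starts for interior methods. In *System Modeling and Optimization*, IFIP volume 199. Springer, Boston, 2006.

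[6] J. Gondzio and A. Grothey. Reoptimization with the primal-dual interior point method. *SIAM J. Optim.*, 13:842–864, 2003.

[7] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32:130–136, 1985.

[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[9] A. G. Holder, J. F. Sturm, and S. Zhang. Marginal and parametric analysis of the central optimal solution. *INFOR*, 39:394–415, 2001.

[10] F. Kelly. Charging and rate control for elastic traffic. *European Trans. Telecommunications*, 8:33–37, 1997.

[11] J. F. Peña, J. C. Vera, and L. F. Zuluaga. Equivalence and invariance of the chi and Hoffman constants of a matrix. arXiv:1905.06366, 2019.

[12] J. F. Peña, J. C. Vera, and L. F. Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. *Math. Program.*, 187:79–109, 2021.

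[13] B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré Sect. A*, 38:295–308, 1983.

[14] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[15] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[16] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.

[17] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.

[18] E. A. Yildirim and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM J. Optim.*, 12:782–810, 2002.

[19] S. Zhang. Global error bounds for convex conic problems. *SIAM J. Optim.*, 10:836–851, 2000.
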